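# Agnostic binary classification: error sets, short lists and optimal excess risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the excess risk of binary classification depends on *where* the best classifier in a class errs, without assumptions on the data distribution. For VC dimension $d$ and best risk $L^\star$, the optimal worst-case rate is $\sqrt{dL^\star/n}+d/n$. We show that its first term can be replaced by the Rademacher complexity of the class on only those sample points that the best classifier gets wrong. A single learner achieves this for all distributions, with no logarithmic factor, both in expectation and with high probability. In particular, if the errors lie in an unknown region on which the class has VC dimension $k$, the optimal rate is $\sqrt{kL^\star/n}+d/n$. We prove a lower bound that matches up to one logarithm for every prescribed distribution of the errors. We also show that proper learners cannot satisfy the guarantee.

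## 1 Introduction

Let $\mathcal X$ be a feature space and let $\mathcal H$ be a class of functions $h:\mathcal X\to\{\pm1\}$ with VC dimension $1\le d<\infty$. A *classifier* is a function $g:\mathcal X\to[-1,1]$, which predicts $+1$ at $x$ with probability $(1+g(x))/2$. It is *deterministic* if its values are $\pm1$. For $(X,Y)\sim P$, its risk is $L(g)=\mathbb E|g(X)-Y|/2$. Given $n$ independent draws from $P$, we want a classifier $\hat g$ whose risk is close to $L^\star=\inf_{h\in\mathcal H}L(h)$.

If $L^\star=0$, the optimal expected risk has order $d/n$ [17]. If $L^\star>0$, a slower term appears. Mathiasen, Qian and Zhivotovskiy [20] recently determined its worst-case size. Their learner satisfies, with probability $1-\delta$ for $\delta\le1/2$,
$$
L(\hat g)-L^\star\lesssim\sqrt{\frac{L^\star(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}. \tag{1}
$$
This matches classical lower bounds at every fixed $L^\star$ [13].

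Bound (1) leaves the distribution-dependent problem open. It records how often the best classifier errs, and it charges the full dimension $d$ for those errors wherever they occur. Suppose instead that the class is rich on a part of the space where its best member is always right, and simple on the part where that member makes mistakes. Does the rich part contribute to the slow term? More generally, what is the optimal excess risk when we fix the distribution of the errors, and not only their total probability? We show that the slow term is governed by the complexity of $\mathcal H$ on the errors alone.

**Learning setup.** The learner knows $\mathcal H$ and observes $S_n=((X_i,Y_i))_{i\in[n]}\sim P^n$, where $[n]=\{1,\dots,n\}$. It knows nothing about $P$, and its output need not belong to $\mathcal H$. We do not restrict its running time. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and logarithms are natural. The variables $\sigma_i$ are independent uniform signs. We assume the usual measurability conditions, which hold if $\mathcal H$ is countable.

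The proofs build on leave-one-out prediction [17, 19, 20], majority votes [23, 24, 2] and the pinning argument [21, 22]. Section 5 describes these debts and other related work. Proofs are given in the Appendix in the order of the statements.

## 2 Error sets and their complexity

We first define complexity on the error set for a distribution, and then for a finite sample.

### 2.1 The error measure of a classifier

**Definition 1 (Error-set complexity).** For $h\in\mathcal H$, let
$$
\mathfrak R_n(h)=\frac1n\,\mathbb E\sup_{h'\in\mathcal H}\ \sum_{i:\,h(X_i)\ne Y_i}\sigma_i h'(X_i),
\qquad
\omega(h)=\sup_{h'\in\mathcal H}P\big(h(X)\ne Y=h'(X)\big).
$$

Thus $\mathfrak R_n(h)$ is the usual Rademacher complexity after deleting every point that $h$ classifies correctly. The quantity $\omega(h)\le L(h)$ is the largest mass of errors of $h$ that one competitor can correct.

Define the *error measure* of $h$ by $\mu_h(A)=P(X\in A,\ h(X)\ne Y)$. The complexity $\mathfrak R_n(h)$ depends on $(P,h)$ only through $\mu_h$, so we also write it as $\mathfrak R_n(\mu_h)$.

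### 2.2 Error sets in a finite sample

On $m$ points, $\mathcal H$ induces a nonempty set $F\subseteq\{\pm1\}^m$ of VC dimension at most $d$, called its *trace*. For labels $y\in\{\pm1\}^m$, the *error set* of a vector $f$ is $E_y(f)=\{i:f_i\ne y_i\}$. For weights $w\in[0,\infty)^m$, define
$$
\rho(w)=\mathbb E\max_{f\in F}\sum_i\sigma_iw_if_i,\qquad
\Delta(w)=\max_{f,f'\in F}\sum_iw_i\mathbf 1\{f_i\ne f'_i\}.
$$
We identify subsets of $[m]$ with their indicator vectors. Neither function depends on $y$. Each $\Phi\in\{\rho,\Delta\}$ is convex and positively homogeneous, hence subadditive, and satisfies $0\le\Phi(w)\le\sum_iw_i$. Each is also nondecreasing in every coordinate. For $\rho$, this holds because its formula is convex and even in each $w_i$.

A *leave-one-out rule* is a collection of maps $\pi_i:\{\pm1\}^m\to[-1,1]$, $i\in[m]$, such that $\pi_i(y)$ does not depend on $y_i$. To compare a prediction $b\in[-1,1]$ with $f_i$, we use the cost
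$$
c_\lambda(b;y_i,f_i)=\tfrac12|b-y_i|-\tfrac12|f_i-y_i|+\tfrac\lambda2|b-f_i| .
$$
This is affine in $b$. For $\lambda=0$ it is the excess loss. The last term controls variance in the high-probability analysis.

### 2.3 When does a rich class cost more than $d/n$?

Suppose $h$ errs only inside a region $A$ on which $\mathcal H$ has VC dimension $k$. A learner that knew $A$ could use (1) inside $A$ and a realizable learner outside it. Its expected excess risk would be at most of order $\sqrt{kL(h)/n}+d/n$.

The difficulty is that $A$ is unknown, and the learner cannot tell which of its training points $h$ misclassifies. Section 4 shows that this knowledge is unnecessary. It also shows that empirical risk minimization does not adapt in this way, so a different learner is needed.

## 3 Relating error sets to leave-one-out prediction

Fix $F\subseteq\{\pm1\}^m$ of VC dimension at most $d$. Section 3.1 shows that a vector with a simple error set is nearly dominated by a member of a short list. Section 3.2 extends this to coordinates whose labels were not used to build the list. Section 3.3 removes the need to know which member to use.

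### 3.1 Simple error sets give short lists

A *vote* is the coordinatewise majority of three members of $F$. Let $\kappa$ be the universal constant of Fact 1 in Appendix C.

**Lemma 1.** *Let $T\subseteq[m]$ and let $r\ge1$ be an integer. There is a list $\mathcal L_r(T,y_T)$ of at most $e^{3r}$ votes, depending on $y$ only through its restriction $y_T$, with the following property. For every $f\in F$ with $\kappa\rho(E_y(f)\cap T)\le r$, some $g$ in the list satisfies*
$$
|T\cap(E_y(g)\setminus E_y(f))|\le3r .
$$

The vote $g$ need not be close to $f$. It only has to be right on most of the points where $f$ is right. This is why the list can be much shorter than a cover of $F$.

### 3.2 Short lists generalize

Fix $y$, a vector $f\in F$ and an integer $r\ge\max\{1,\kappa\rho(E_y(f))\}$. For each $T$, let $g^T$ be the first vote in $\mathcal L_r(T,y_T)$ that satisfies the conclusion of Lemma 1.

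**Lemma 2.** *Let $T_1,\dots,T_5$ be independent uniformly random subsets of $[m]$, and let $U_0$ be the complement of their union. Let $G$ be the coordinatewise majority of $g^{T_1},\dots,g^{T_5}$. Then*
$$
\mathbb E\,|U_0\cap(E_y(G)\setminus E_y(f))|\lesssim r+d .
$$

### 3.3 A leave-one-out inequality

The next theorem is the combinatorial core of the paper.

**Theorem 1.** *There is a leave-one-out rule $\pi$, depending only on $F$, such that for all $y\in\{\pm1\}^m$, $f\in F$ and $\lambda\in[0,1/3]$,*
$$
\sum_{i=1}^m c_\lambda(\pi_i(y);y_i,f_i)\lesssim\rho(E_y(f))+d+\lambda\Delta(E_y(f)). \tag{2}
$$
*In particular, for a universal constant $C$, its expected number of mistakes on $y$ is at most*
$$
\min_{f\in F}\big\{|E_y(f)|+C\rho(E_y(f))\big\}+Cd .
$$

We outline the proof, which is in Appendix A. By the minimax theorem, we may assume that $(y,f)$ is drawn from a known prior. Lemmas 1 and 2 show that a message of length $O(\rho(E_y(f))+1)$ would let the predictor nearly match $f$. Once a random set of labels has been revealed, so short a message can be informative about only a few of the remaining labels.

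Now split the remaining coordinates according to the posterior distribution of their labels. Where the posterior is confident, following it loses little to $f$. Where it is uncertain, $f$ must itself err with constant probability, apart from a few coordinates. Convexity of $\rho$ then transfers the complexity bound from the unknown error set to the set of uncertain coordinates. The predictor knows that set, and can run empirical risk minimization on it.

## 4 Achieving the error-set bound

Section 4.1 converts Theorem 1 into guarantees for independent data. Sections 4.2 and 4.3 give lower bounds for arbitrary learners and for proper learners, respectively.

### 4.1 Distribution-free guarantees

**Theorem 2.** *For each statement below there is a learner, depending only on $\mathcal H$ and $n$, that satisfies it for every $P$, every $h\in\mathcal H$ and every $\delta\in(0,1/2]$.*

*(a) In expectation,*
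$$
\mathbb EL(\hat g)-L(h)\lesssim\mathfrak R_n(h)+\frac dn .
$$

*(b) With probability at least $1-\delta$,*
$$
L(\hat g)-L(h)\lesssim\mathfrak R_n(h)+\sqrt{\frac{\omega(h)\log(1/\delta)}n}+\frac{d+\log(1/\delta)}n .
$$

*(c) The classifier $\hat g$ is deterministic, and (b) holds with $L(h)$ in place of $\omega(h)$.*

Suppose $\mu_h$ is concentrated on a set where $\mathcal H$ has VC dimension $k$. Fact 2 and Jensen's inequality then give $\mathfrak R_n(h)\lesssim\sqrt{kL(h)/n}$, which yields the following.

**Corollary 1.** *Suppose that almost surely $h$ errs only in a region on which $\mathcal H$ has VC dimension $k$. Then the learner in Theorem 2(c) satisfies, with probability at least $1-\delta$,*
$$
L(\hat g)-L(h)\lesssim\sqrt{\frac{L(h)(k+\log(1/\delta))}n}+\frac{d+\log(1/\delta)}n .
$$

Taking the region to be $\mathcal X$ recovers (1), which our proof does not use. For smaller regions, the corollary replaces $d$ by $k$ in the slow term. For example, let $\mathcal H$ be the halfspaces in $\mathbb R^p$. Suppose labels follow a halfspace except on an unknown $s$-dimensional affine subspace, where they are arbitrary. Then $k\le s+1$, and the ambient dimension enters only through $p/n$.

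### 4.2 A lower bound for every error measure

Let $\mu$ be a measure on $\mathcal X$ with total mass $|\mu|\le1/2$. Let $\mathcal P(\mu)$ be the set of distributions under which some risk minimizer $h\in\mathcal H$ has $\mu_h\le\mu$. Define
$$
\mathcal M_n(\mu)=\inf_{\hat g}\sup_{P\in\mathcal P(\mu)}\big(\mathbb EL(\hat g)-L^\star\big),
$$
where the learner is allowed to know $\mu$. We assume that all members of $\mathcal H$ agree at some point $x_0$, which absorbs unused probability. Any class can be given such a point without changing $d$.

**Theorem 3.** *Under this assumption, let $n\ge d$.*

*(a) For every such $\mu$,*
$$
\frac{\mathfrak R_n(\mu)}{\log(e+n|\mu|/d)}+\frac dn\ \lesssim\ \mathcal M_n(\mu)\ \lesssim\ \mathfrak R_n(\mu)+\frac dn .
$$

*(b) If $\mu$ is uniform on a shattered set of size $k$, then $\mathcal M_n(\mu)\asymp\sqrt{k|\mu|/n}+d/n$.*

By part (b), the dependence on $k$, $L(h)$ and $d$ in Corollary 1 is optimal for every such class and every region. By part (a), knowing $\mu$ in advance saves at most one logarithmic factor over the learner of Theorem 2(a).

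### 4.3 An impossibility result for proper learners

A learner is *proper* if it outputs a member of $\mathcal H$, possibly chosen at random.

**Theorem 4.** *For every $d\ge2$ there is a class of VC dimension $d$ with the following property. For every $n\ge d^2$ and every proper learner, there is a distribution, with risk minimizer $h$, such that*
$$
\mathfrak R_n(h)\lesssim\frac1{\sqrt{dn}}+\frac dn
\qquad\text{but}\qquad
\mathbb EL(\hat g)-L(h)\ge\frac1{25\sqrt n}.
$$

For $n\ge d^3$, proper learners therefore miss the guarantee of Theorem 2(a) by a factor of order $\sqrt d$. In particular, no analysis of empirical risk minimization can establish it.

## 5 Other related work

The optimal realizable rate was obtained in expectation by Haussler, Littlestone and Warmuth [17], and with high probability by Hanneke [14]. Hanneke, Larsen and Zhivotovskiy [15] showed that proper learners lose a logarithmic factor when $L^\star$ is small. After progress on improper learners [15, 4], the worst-case problem was resolved in [20], which is the closest result to ours.

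Rademacher bounds [6] depend on the distribution of the features. Their local versions [5] also restrict attention to nearly optimal hypotheses. Definition 1 instead restricts the sample points, and Theorem 4 separates it from any bound that is valid for empirical risk minimization. A different line of work obtains improvements by restricting the labels, for example to be deterministic [8, 7] or to have bounded noise [12].

Several steps of our argument adapt known ideas.

- Agnostic leave-one-out prediction and its dual formulation appear in [19, 3, 20].
- The three-way vote in Lemma 1 follows the pattern of Schapire [23] and Simon [24]. Hopkins et al. [18] use sample-dependent lists for agnostic learning.
- Lemma 2 adapts the analysis of independent majority votes in [2].
- Revealing random coordinates to reduce conditional information is the pinning argument [21, 22].
- Bousquet and Zhivotovskiy [12] first isolate an uncertain region and then predict on it separately.
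- The passage to high probability uses the forward and backward martingales of [1]. We follow [20] in combining suffix averaging with a validated threshold.
- The lower bounds use Fano's method, with local packings as in [26].

The new steps are the construction of a list from nets on error sets alone, and the transfer of complexity from the error set to the uncertain region.

## 6 Conclusion

We bounded the excess risk of agnostic classification by the realizable rate $d/n$ plus the Rademacher complexity of the class on the comparator's errors. The bound contains the optimal first-order rate as its worst case. It is sharp up to constants when the errors are described by their mass and the VC dimension of their region.

Three limitations remain. For a general error measure, the upper and lower bounds differ by one logarithm. Our learner is defined by a linear program of exponential size. Finally, the bound does not exploit margin conditions, under which faster rates are possible.

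**Takeaway.** Complexity of the class in regions where its best member is always right costs only $O(d/n)$, even if the learner does not know those regions.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.

[2] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024.

[3] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT, 2024.

[4] J. Asilis, M. M. Høgsgaard, G. Velegkas. On agnostic PAC learning in the small error regime. 2025.

[5] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

[6] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[7] S. Ben-David, S. Hanneke, F. Mansouri, A. Shaeiri. Near-optimal sample complexity of deterministic agnostic PAC learning. arXiv:2611.13210, 2026.

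[8] S. Ben-David, R. Urner. The sample complexity of agnostic learning under deterministic labels. COLT, 2014.

[9] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[10] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[11] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[12] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

[13] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[14] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

[15] S. Hanneke, K. G. Larsen, N. Zhivotovskiy. Revisiting agnostic PAC learning. FOCS, 2024.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

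[17] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*, 1994.

[18] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[19] P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.

[20] M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[21] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[22] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[23] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

[24] H. U. Simon. An almost optimal PAC algorithm. COLT, 2015.

[25] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

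[26] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

# Appendix

The standard results that we use are stated as Facts 1–7 in Appendix C.

## A Proofs of results in Section 3

### A.1 Proof of Lemma 1

We begin with a consequence of Fact 1. Let $B\subseteq[m]$, and let $s>0$ satisfy $s\ge\kappa\rho(B)$. Suppose $N$ members of $F$ pairwise differ in more than $s$ coordinates of $B$. Then
$$
s\ge\kappa\rho(B)\ge\min\{2\sqrt{s\log N},\,4s\},
$$
so $N\le e^s$. By taking a maximal such collection, we see that every subset of $F$ contains an $s$-net of itself, for Hamming distance on $B$, of size at most $e^s$.

Let $F_r=\{f\in F:\kappa\rho(E_y(f)\cap T)\le r\}$. If $F_r$ is empty, take the empty list. Otherwise proceed as follows, making all choices by a fixed ordering.

1. Choose $f^1\in F_r$ and put $B_1=E_y(f^1)\cap T$.
2. Let $f^2$ range over an $r$-net of $F_r$ on $B_1$ that is contained in $F_r$ and has size at most $e^r$.
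3. For each $f^2$, put $B_2=(E_y(f^1)\cup E_y(f^2))\cap T$. By subadditivity, $\kappa\rho(B_2)\le2r$. Let $f^3$ range over a $2r$-net of $F$ on $B_2$ of size at most $e^{2r}$.

The list consists of the majorities of all resulting triples. It has at most $e^{3r}$ members and uses only $y_T$.

Given $f\in F_r$, choose $f^2$ within distance $r$ of $f$ on $B_1$, and then $f^3$ within distance $2r$ of $f$ on $B_2$. Consider $i\in T$ at which $f$ is right and the vote is wrong. If $f^1$ and $f^2$ are both wrong, then $i\in B_1$ and $f^2_i\ne f_i$. There are at most $r$ such indices. Otherwise $f^3$ and one of $f^1,f^2$ are wrong, so $i\in B_2$ and $f^3_i\ne f_i$. There are at most $2r$ such indices. ∎

### A.2 Proof of Lemma 2

Let $T$ be a uniformly random subset of $[m]$. Put $\sigma_i=-1$ if $i\in T$ and $\sigma_i=1$ otherwise. For $i\notin E_y(f)$, let
$$
v_i=\mathbb P(g^T_i\ne y_i\mid i\notin T).
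$$
Fix a set $B$ disjoint from $E_y(f)$. The vote $g^T$ makes at most $3r$ mistakes on $B\cap T$, and the class of votes has VC dimension $O(d)$. Hence Fact 2 gives
$$
\frac12\sum_{i\in B}v_i-3r
\le\mathbb E\sum_{i\in B}\sigma_i\mathbf 1\{g^T_i\ne y_i\}
\le\mathbb E\max_{\text{votes }g}\sum_{i\in B}\sigma_i\mathbf 1\{g_i\ne y_i\}
\lesssim\sqrt{d|B|}.
$$
Take $B$ to index the $j$ largest values of $v_i$. For $j\ge r+d$, it follows that the $j$-th largest value is $O(\sqrt{(r+d)/j})$. Therefore
$$
\sum_{i\notin E_y(f)}v_i^3\lesssim(r+d)+(r+d)^{3/2}\sum_{j>r+d}j^{-3/2}\lesssim r+d .
$$
Conditionally on $i\in U_0$, the five votes err at $i$ independently, each with probability $v_i$. Their majority errs with probability at most $\binom53v_i^3$. Summing over $i\notin E_y(f)$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Both sides of (2) are affine in $\lambda$, so it suffices to treat $\lambda\in\{0,1/3\}$. Leave-one-out rules form a compact convex set on which the left side is affine, and there are finitely many triples $(y,f,\lambda)$. By the minimax theorem, it suffices to fix an arbitrary prior on these triples and find a rule with
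$$
\mathbb E\sum_ic_\lambda(\pi_i(y);y_i,f_i)\lesssim\Lambda:=\mathbb E\big[\rho(E)+\lambda\Delta(E)\big]+d,
\qquad\text{where }E=E_y(f). \tag{3}
$$
Draw uniformly random subsets $T_1,\dots,T_6$ of $[m]$ and uniformly random indices $I_1,\dots,I_m\in[m]$. All are independent of each other and of $(y,f,\lambda)$.

**Step 1 (A short message).** Put $r=\max\{1,\lceil\kappa\rho(E)\rceil\}$ and construct $G$ as in Lemma 2. Let $J_j$ be the position of $g^{T_j}$ in its list, and define
$$
Z=(\lambda,r,J_1,\dots,J_5),\qquad W=|U_0\cap(E_y(G)\setminus E)| .
$$
Give each possible value of $Z$ the weight $2^{-1-r}e^{-15r}$. These weights sum to at most one, so the entropy of $Z$ is at most $17\,\mathbb Er$. Applying Lemma 2 conditionally on $(y,f,\lambda)$, we obtain
$$
H(Z)\lesssim\Lambda,\qquad\mathbb EW\lesssim\Lambda. \tag{4}
$$

**Step 2 (Revealing random labels).** Let $U_t=U_0\setminus\{I_1,\dots,I_t\}$. Let $\mathcal F_t$ be generated by $T_1,\dots,T_5$, by $I_1,\dots,I_t$, and by the labels outside $U_t$. Note that $G$ is determined by $\mathcal F_0$ and $Z$.

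The index $I_{t+1}$ is independent of $(Z,y,\mathcal F_t)$. The chain rule for mutual information therefore gives
$$
\sum_{t=0}^{m-1}\frac1m\sum_{i=1}^m\mathrm I(Z;y_i\mid\mathcal F_t)
=\sum_{t=0}^{m-1}\mathrm I(Z;I_{t+1},y_{I_{t+1}}\mid\mathcal F_t)\le H(Z).
$$
Fix a nonrandom $t\le m-1$ with $\sum_i\mathrm I(Z;y_i\mid\mathcal F_t)\le H(Z)$, and write $\mathcal F=\mathcal F_t$ and $U=U_t$. Define
$$
K_i=\mathrm{KL}\big(\mathrm{Law}(y_i\mid\mathcal F,Z)\,\big\|\,\mathrm{Law}(y_i\mid\mathcal F)\big),\qquad K=\sum_iK_i .
$$
Then
$$
\mathbb EK\le H(Z)\lesssim\Lambda. \tag{5}
$$

**Step 3 (The uncertain coordinates form a simple set).** Let $a_i$ be a most likely value of $y_i$ given $\mathcal F$. Put
$$
u_i=\mathbb P(y_i\ne a_i\mid\mathcal F),\qquad e_i=\mathbf 1\{i\in U\}\,\mathbb P(y_i\ne G_i\mid\mathcal F,Z).
$$
For distributions $p,q$ on $\{\pm1\}$ and any label $b$, we have $(\sqrt{p(b)}-\sqrt{q(b)})^2\le\mathrm{KL}(q\|p)$. Hence $p(b)\le2q(b)+2\,\mathrm{KL}(q\|p)$. Apply this to the two conditional laws of $y_i$, with $b=-G_i$. Since $u_i$ is the smaller of the two label probabilities given $\mathcal F$, we get
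$$
u_i\le2e_i+2K_i\qquad(i\in U).
$$
The same inequality holds outside $U$, where $u_i=0$.

Let $\Phi\in\{\rho,\Delta\}$. The properties in Section 2.2 and Jensen's inequality imply
$$
\Phi(u)\le2\Phi(e)+2K
\le2\,\mathbb E[\Phi(U\cap E_y(G))\mid\mathcal F,Z]+2K
\le2\,\mathbb E[\Phi(E)+W\mid\mathcal F,Z]+2K .
$$
Define $Q=\{i:u_i>1/4\}\subseteq U$. This set is $\mathcal F$-measurable, and $\Phi(Q)\le4\Phi(u)$. Because $\lambda$ is a function of $Z$, it can be moved inside the conditional expectation. Thus (4) and (5) give
$$
\mathbb E[\rho(Q)+\lambda\Delta(Q)]\lesssim\Lambda. \tag{6}
$$

**Step 4 (Predicting without the message).** Let $V=U\setminus T_6$, and let $\hat f\in F$ minimize the number of mistakes on $Q\cap T_6$, with ties broken by a fixed ordering. For $i\in V$, predict $b_i=\hat f_i$ if $i\in Q$, and $b_i=a_i$ otherwise. These predictions use the prior, the auxiliary randomness and the labels outside $V$. They do not use $Z$.

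First consider $V\cap Q=Q\setminus T_6$. Put $\sigma_i=-1$ on $T_6$ and $\sigma_i=1$ elsewhere. Since $\hat f$ makes no more mistakes than $f$ on $Q\cap T_6$,
$$
\sum_{i\in V\cap Q}c_\lambda(b_i;y_i,f_i)
\le\sum_{i\in Q}\sigma_i\big(\mathbf 1\{\hat f_i\ne y_i\}-\mathbf 1\{f_i\ne y_i\}\big)+\lambda\Delta(Q).
$$
The expectation of the right side over $T_6$ is at most $\rho(Q)/2+\lambda\Delta(Q)$. By (6), these coordinates contribute $O(\Lambda)$.

Next consider $i\in U\setminus Q$. We claim that
$$
c_\lambda(a_i;y_i,f_i)\le c_\lambda(a_i;y_i,G_i)+2\cdot\mathbf 1\{G_i\ne y_i=f_i\}. \tag{7}
$$
If $G_i=f_i$, the two costs are equal. If $G_i=y_i\ne f_i$, the left cost is nonpositive and the right cost is nonnegative. In the remaining case they differ by at most $1+\lambda$.

Let $q_i=\mathbb P(y_i\ne a_i\mid\mathcal F,Z)$. Then
$$
\mathbb E[c_\lambda(a_i;y_i,G_i)\mid\mathcal F,Z]=\mathbf 1\{G_i\ne a_i\}\,(2q_i-1+\lambda).
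$$
This is nonpositive if $q_i\le1/3$. If $q_i>1/3$, then $u_i\le1/4$ and Pinsker's inequality give
$$
2q_i-1+\lambda\le2q_i-\tfrac23\le6\big(q_i-\tfrac14\big)^2\le6(q_i-u_i)^2\le3K_i .
$$
The second inequality here is equivalent to $6(q_i-5/12)^2\ge0$. Since $T_6$ is independent of everything else, (7) shows that $V\setminus Q$ contributes at most $3\,\mathbb EK+2\,\mathbb EW$. Altogether,
$$
\mathbb E\sum_{i\in V}c_\lambda(b_i;y_i,f_i)\lesssim\Lambda. \tag{8}
$$

**Step 5 (Obtaining a leave-one-out rule).** The set $V$ depends only on the auxiliary randomness, and every $i$ satisfies
$$
\mathbb P(i\in V)=p:=2^{-6}(1-1/m)^t\ge\frac1{64e}.
$$
Set $b_i=1$ whenever the observed labels have prior probability zero. For fixed $y$, define $\pi_i(y)$ as the mean of $b_i$ over the auxiliary randomness, conditionally on $i\in V$. This does not depend on $y_i$. Since the cost is affine, the left side of (3) equals $1/p$ times the left side of (8). This proves (3). ∎

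## B Proofs of results in Section 4

### B.1 Proof of Theorem 2

Fix a rule from Theorem 1 for every trace of $\mathcal H$. Given a labeled sample $S$ and a query $x$, order all the points, form the trace, and apply its rule at the position of $x$. Let $g_S(x)$ be the average over all orderings. Then $g_S$ does not depend on the order of $S$.

For a labeled sample $S$, let $\rho_S$ and $\Delta_S$ be the values of $\rho$ and $\Delta$ on the error set of $h$. Both are nondecreasing as points are added, and each added point increases them by at most one. Let $S^{-i}$ denote $S$ without its $i$-th point. Averaging (2) over orderings gives
$$
\sum_ic_\lambda\big(g_{S^{-i}}(x_i);y_i,h(x_i)\big)\lesssim\rho_S+d+\lambda\Delta_S,\qquad0\le\lambda\le\tfrac13. \tag{9}
$$

**Part (a).** Apply (9) to $S_{n+1}$ with $\lambda=0$. By exchangeability,
$$
(n+1)\big(\mathbb EL(g_{S_n})-L(h)\big)\lesssim\mathbb E\rho_{S_{n+1}}+d\le n\mathfrak R_n(h)+1+d .
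$$

**Part (b).** The claim is trivial for $n<4$. Otherwise let $k=\lfloor n/4\rfloor$ and output
$$
\bar g=\frac1k\sum_{t=k+1}^{2k}g_{S_{t-1}} .
$$
All sums over $t$ below have this range. Put $z=\log(5/\delta)$ and
$$
\psi_t^\lambda=c_\lambda\big(g_{S_{t-1}}(X_t);Y_t,h(X_t)\big),\qquad D_t=\tfrac12|g_{S_{t-1}}(X_t)-h(X_t)| .
$$
Then $\psi_t^\lambda=\psi_t^0+\lambda D_t$ and $|\psi_t^0|=D_t\le1$. In particular, $(\psi_t^\lambda)^2\le2D_t$ for $\lambda\le1/3$.

Fix $\lambda\in(0,1/9]$. Apply Fact 3 to $-\lambda\psi_t^0$, with the natural filtration. With probability at least $1-e^{-z}$,
$$
k\big(L(\bar g)-L(h)\big)=\sum_t\mathbb E[\psi_t^0\mid S_{t-1}]\le\sum_t\psi_t^\lambda+\frac z\lambda. \tag{10}
$$

Let $\mathcal G_t$ be generated by the unordered sample $S_t$ and by the observations with indices $t+1,\dots,2k$. These $\sigma$-fields increase as $t$ decreases, and $\psi_t^{3\lambda}$ is $\mathcal G_{t-1}$-measurable. Apply Fact 3 to $\lambda\psi_t^{3\lambda}$ in reverse time. With probability at least $1-e^{-z}$,
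$$
\sum_t\psi_t^\lambda=\sum_t\big(\psi_t^{3\lambda}-2\lambda D_t\big)\le\sum_t\mathbb E[\psi_t^{3\lambda}\mid\mathcal G_t]+\frac z\lambda. \tag{11}
$$
By exchangeability, $\mathbb E[\psi_t^{3\lambda}\mid\mathcal G_t]$ is $1/t$ times the left side of (9), for the sample $S_t$ and the parameter $3\lambda$. Combining (9)–(11) and using monotonicity,
$$
k\big(L(\bar g)-L(h)\big)\lesssim\rho_{S_n}+d+\lambda\Delta_{S_n}+z/\lambda. \tag{12}
$$

It remains to bound $\rho_{S_n}$ and $\Delta_{S_n}$. For a nonempty set $B$, we have $(|B|-1)\mathbf 1_B=\sum_{i\in B}\mathbf 1_{B\setminus\{i\}}$. Homogeneity and subadditivity then give
$$
\sum_{i\in B}\big(\Phi(B)-\Phi(B\setminus\{i\})\big)\le\Phi(B),\qquad\Phi\in\{\rho,\Delta\},
$$
and each summand lies in $[0,1]$. Thus Fact 4 applies to both variables.

By definition, $\mathbb E\rho_{S_n}=n\mathfrak R_n(h)$. The triangle inequality and symmetrization give
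$$
\mathbb E\Delta_{S_n}\le2\,\mathbb E\sup_{h'\in\mathcal H}\sum_i\mathbf 1\{h(X_i)\ne Y_i\}\,\frac{1+Y_ih'(X_i)}2\le2n\omega(h)+2n\mathfrak R_n(h).
$$
Hence, with probability at least $1-4e^{-z}$, inequality (12) yields
$$
L(\bar g)-L(h)\lesssim\mathfrak R_n(h)+\frac dn+\lambda\omega(h)+\frac z{\lambda n}.
$$
The learner does not use $\lambda$. Taking $\lambda=\min\{1/9,\sqrt{z/(n\omega(h))}\}$, with $\lambda=1/9$ if $\omega(h)=0$, proves (b).

**Part (c).** Condition on $\bar g$. For $\tau\in[-1,1)$, let $g_\tau(x)=1$ if $\bar g(x)>\tau$, and $g_\tau(x)=-1$ otherwise. Output the $g_\tau$ with the fewest mistakes on the $n-2k\ge n/2$ unused observations.

The average of $L(g_\tau)$ over uniform $\tau$ is $L(\bar g)$. Thus some $\tau_0$ has $L_0:=L(g_{\tau_0})\le L(\bar g)$. Put $\varepsilon=C_1(\sqrt{L_0z/n}+z/n)$ for a large constant $C_1$. For $j\ge1$, define
$$
B_j=\{\tau:L(g_\tau)\le L_0+2^j\varepsilon\},\qquad v_j=2(L_0+2^j\varepsilon).
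$$
Any two classifiers indexed by $B_j$ disagree with probability at most $v_j$. Their positive sets are nested, so they all agree outside a single set of probability at most $v_j$.

Let $\Gamma_j$ be the supremum over $\tau\in B_j$ of the true minus the empirical value of $L(g_\tau)-L(g_{\tau_0})$. Symmetrization and Fact 2, with VC dimension one, give $\mathbb E\Gamma_j\lesssim\sqrt{v_j/n}$. By Fact 5 and a union bound, with probability at least $1-e^{-z}$, all $j\ge1$ satisfy
$$
\Gamma_j\lesssim\sqrt{\frac{v_j(z+j)}n}+\frac{z+j}n\lesssim\frac{2^j\varepsilon}{\sqrt{C_1}} .
$$
For large enough $C_1$, this gives $\Gamma_j<2^{j-1}\varepsilon$. Every $g_\tau$ with $L(g_\tau)-L_0\in(2^{j-1}\varepsilon,2^j\varepsilon]$ then makes more validation mistakes than $g_{\tau_0}$. So the output has risk at most $L_0+\varepsilon$.

Finally, on the event of part (b) we have $L_0\le L(h)+\beta$, where $\beta$ is the bound proved there. Therefore $\sqrt{L_0z/n}\le\sqrt{L(h)z/n}+\beta+z/n$. Since $\omega(h)\le L(h)$ and the total failure probability is at most $5e^{-z}=\delta$, part (c) follows. ∎

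### B.2 Proof of Theorem 3

If $\mu_h\le\mu$, the error points under $\mu_h$ can be generated by thinning those under $\mu$. Hence $\mathfrak R_n(\mu_h)\le\mathfrak R_n(\mu)$, and the upper bounds follow from Theorem 2(a) and Fact 2. For the lower bounds, write $M=\mathcal M_n(\mu)$.

**Step 1 (The realizable term).** Put mass $1/(2n)$ on each point of a shattered set of size $d$, and the remaining mass on $x_0$. Label the shattered set uniformly at random, and give $x_0$ its common label. These distributions belong to $\mathcal P(\mu)$. Each shattered point is unobserved with probability at least $1/2$, in which case any learner errs on it with probability $1/2$. Thus $M\ge d/(8n)$. We may now assume $|\mu|>0$.

**Step 2 (Small minimax risk forces small entropy).** Use the distance $\frac12\int|g-g'|\,d\mu$. Let $N(s)$ be the largest size of a subset of $\mathcal H$ with pairwise distances greater than $s$. We claim that
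$$
\log N(s)\lesssim nM^2/s\qquad\text{for all }s\ge11M. \tag{13}
$$

Suppose $h_1,\dots,h_\ell$, with $\ell\ge2$, have pairwise distances in $(s,4s]$. Let $\gamma=\min\{1/2,\sqrt{\log\ell/(192ns)}\}$, and define $P_j$ as follows. With probability $2|\mu|$, draw $X\sim\mu/|\mu|$ and set $Y=h_j(X)$ with probability $(1+\gamma)/2$. With the remaining probability, output $x_0$ with its common label.

Under $P_j$, the classifier $h_j$ minimizes the risk and has error measure $(1-\gamma)\mu$. The excess risk of any classifier is at least $2\gamma$ times its distance from $h_j$. Moreover,
$$
\mathrm{KL}(P_j^n\|P_1^n)\le8ns\,\gamma\log\frac{1+\gamma}{1-\gamma}\le24ns\gamma^2\le\frac{\log\ell}8 .
$$
Apply Fact 7 to the test that selects the $h_j$ nearest to the learner's output. When this test errs, the output is at distance at least $s/2$ from the true $h_j$. Hence $M\ge\gamma s/5$. For $s\ge11M$ this excludes $\gamma=1/2$, so $\log\ell\lesssim nM^2/s$.

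The class $\mathcal H$ is covered by $N(2s)$ balls of radius $2s$, each of diameter at most $4s$. Therefore $\log N(s)\le\log N(2s)+O(nM^2/s)$. Iterating until the scale exceeds $|\mu|$, where $N=1$, proves (13).

**Step 3 (Chaining).** Put $\Theta=\log(e+n|\mu|/d)$ and $s_j=11\cdot2^jM$. Let $J\ge0$ be the first index with $s_J\ge|\mu|$. By Step 1, $J\lesssim\Theta$.

For $0\le j\le J$, choose an $s_j$-net of $\mathcal H$ of size at most $N(s_j)$. Link each hypothesis to a nearest point of the net at level $0$, and each net point to a nearest point at the next level. Decompose the Rademacher sum defining $n\mathfrak R_n(\mu)$ along these links.

The last net has one point, whose Rademacher sum has mean zero. There are at most $N(s_j)$ links from level $j$ to level $j+1$, each with variance at most $4ns_{j+1}$. By Fact 6(i) and (13), their expected maximum is
$$
O\Big(\sqrt{ns_j\log N(s_j)}+\log N(s_j)\Big)=O(nM).
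$$

The first link is bounded by twice the number of error points in a disagreement set of $\mu$-measure at most $s_0$. The total number of error points is binomial with mean $n|\mu|$. Given that number, the points are independent with law $\mu/|\mu|$. Disagreement sets form a class of VC dimension $O(d)$. So Fact 6(ii) and Jensen's inequality bound the expected supremum of the first link by $O(ns_0+d\Theta)$.

Adding these bounds and using $d\le8nM$ gives $\mathfrak R_n(\mu)\lesssim M\Theta$. Together with Step 1, this proves (a).

**Step 4 (Shattered sets).** By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. In the setting of (b), it follows that $\log N(|\mu|/4)\ge k/8$.

If $|\mu|/4\ge11M$, then (13) gives $M\gtrsim\sqrt{k|\mu|/n}$. Otherwise, Step 1 gives $\sqrt{k|\mu|/n}\le|\mu|+k/n\lesssim M$. This proves (b). ∎

### B.3 Proof of Theorem 4

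Let $N=2^d$ and $\mathcal X=\{\pm1\}^N$, and let $\mathcal H$ consist of the coordinate functions $h_j(x)=x_j$. This class has VC dimension $d$. Put $\alpha=1/d$ and $\gamma=d/(5\sqrt n)\le1/5$.

Under $P_0$, the coordinates of $X$ are independent and equal $+1$ with probability $\alpha$, and $Y=-1$ always. The distribution $P_j$ is the same, except that coordinate $j$ equals $+1$ with probability $\alpha(1-\gamma)$. Under $P_j$, the risk minimizer is $h_j$, and every other member of $\mathcal H$ has excess risk $\alpha\gamma=1/(5\sqrt n)$.

Bounding KL divergence by $\chi^2$ divergence gives
$$
\mathrm{KL}(P_j^n\|P_0^n)\le\frac{n(\alpha\gamma)^2}{\alpha(1-\alpha)}\le\frac{2d}{25}\le\frac{\log N}8 .
$$
By Fact 7, for some $j$ a proper learner misses $h_j$ with probability at least $1/5$. This proves the lower bound.

Under $P_j$, we have
$$
n\mathfrak R_n(h_j)=2\,\mathbb E\max_{l\in[N]}\sum_{i=1}^n\sigma_i\mathbf 1\{X_{ij}=X_{il}=1\}.
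$$
The sum with $l=j$ has expected absolute value at most $\sqrt{n\alpha}$. Each other sum has variance at most $n\alpha^2$. Applying Fact 6(i) to these other sums together with the zero variable gives
$$
n\mathfrak R_n(h_j)\lesssim\sqrt{n\alpha}+\sqrt{n\alpha^2d}+d\lesssim\sqrt{n/d}+d .
$$
This completes the proof. ∎

## C Auxiliary results

**Fact 1 (Sudakov minoration for Bernoulli processes [25, Section 6.4]).** There is a universal constant $\kappa\ge1$ such that, if $t^1,\dots,t^N\in[-1,1]^k$ have pairwise Euclidean distances at least $a$, then
$$
\kappa\,\mathbb E\max_j\sum_i\sigma_it^j_i\ge\min\{a\sqrt{\log N},\,a^2\}.
$$

**Fact 2 (VC classes [16; 11, Chapter 13; 9]).** If $F\subseteq\{\pm1\}^k$ has VC dimension at most $d$, then $\mathbb E\max_{f\in F}\sum_i\sigma_if_i\lesssim\sqrt{dk}$. Applying a fixed Boolean function to at most three members of a class of VC dimension $d$ gives a class of VC dimension $O(d)$.

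**Fact 3 (A martingale inequality).** Let $(\zeta_t)$ be a finite adapted sequence with $|\zeta_t|\le1/2$, and let $m_t$ be the conditional mean of $\zeta_t$ given the past. With probability at least $1-e^{-z}$,
$$
\sum_t(\zeta_t-\zeta_t^2)\le\sum_tm_t+z .
$$
Indeed, $\prod_t(1+\zeta_t)e^{-m_t}$ has mean at most one, and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$.

**Fact 4 (Self-bounding functions [11, Theorem 6.12]).** Let $\Gamma\ge0$ be a function of independent variables, and let $\Gamma_i$ be a function of all but the $i$-th of them. Suppose $0\le\Gamma-\Gamma_i\le1$ for all $i$ and $\sum_i(\Gamma-\Gamma_i)\le\Gamma$. Then $\Gamma\le2\,\mathbb E\Gamma+2z$ with probability at least $1-e^{-z}$.

**Fact 5 (Talagrand's inequality [11, Chapter 12]).** Consider a separable class of functions $\phi$ that contains zero and satisfies $|\phi|\le1$ and $P\phi^2\le v$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$, and let $\Gamma=\sup_\phi(P-P_n)\phi$. With probability at least $1-e^{-z}$,
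$$
\Gamma\lesssim\mathbb E\Gamma+\sqrt{vz/n}+z/n .
$$

**Fact 6 (Maximal inequalities).**

(i) Suppose each of $N$ random variables has variance at most $v$ and is a sum of independent centered terms bounded in absolute value by $2$. Then their expected maximum is $O(\sqrt{v\log N}+\log N)$ [11, Chapter 2].

(ii) Let $\mathcal A$ be a class of sets of VC dimension at most $d$, and let $X_1,\dots,X_k$ be independent with law $\nu$. Then
$$
\mathbb E\sup_{A\in\mathcal A}\big(|\{i:X_i\in A\}|-2k\nu(A)\big)\lesssim d\log(e+k/d).
$$
This is the integrated form of the relative deviation bound [10, Theorem 5.1].

**Fact 7 (Testing several distributions).** Let $\ell\ge2$, and suppose $\mathrm{KL}(\nu_j\|\nu)\le(\log\ell)/8$ for all $j\in[\ell]$ and some distribution $\nu$. Then every test among $\nu_1,\dots,\nu_\ell$ has average error probability at least $1/5$. This follows from Fano's inequality for $\ell\ge3$ and from Pinsker's inequality for $\ell=2$.
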